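# Mean-field theory is exact for Ising spin glasses with Kac potential at every ferromagnetic bias, temperature and uniform field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuyama and Ohzeki proved that, on the Nishimori line, the Ising spin glass with a Kac potential in the non-additive limit has the free energy of the Sherrington–Kirkpatrick (SK) model. We remove the restriction to the Nishimori line. The couplings are Gaussian, and their means and variances are proportional to the same non-negative Kac potential on a torus. We prove equality of the free energies for every non-negative mean, temperature, uniform field and dimension, with no condition on the Fourier modes of the potential. This holds in both the non-additive and the van der Waals limits. In the non-additive limit, the magnetization profile is also flat, with the SK magnitude. Two further results delimit the theorem. For negative mean and zero field, we find the exact threshold at which the equality fails in the non-additive limit. If the mean and the variance have different profiles, a two-block example shows that it can fail although the replica method predicts it.

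## I. Introduction

When the range of an interaction is comparable to the size of the system, one expects mean-field theory to give the exact free energy. Mori [2] proved this for a broad class of ferromagnets and conjectured it for spin glasses by the replica method. Okuyama and Ohzeki [1] proved it for Ising spins on the Nishimori line, where the mean of the couplings is tied to the temperature. For centered couplings they needed high temperature or non-negative Fourier modes. The latter condition comes from the work of Guerra and Toninelli [3] and Franz and Toninelli [4] on the van der Waals limit.

After coarse graining, the Kac model is a multi-species SK model, in general non-convex. Much has recently been learned about such models.

- Bates and Sohn [5] compared balanced models with one-species models in one direction. Chen, Issa and Mourrat [6] proved equality in zero field. With coarse graining, this settles the case of centered couplings in zero field.
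- Boursier and Mourrat [7] computed the free energy at fixed magnetization of each species, and hence in external fields. See [8] for vector spins and [9] for another proof.

With a ferromagnetic bias, the results of [7–9] give an optimization over magnetization profiles. Exactness of mean-field theory requires in addition that a flat profile be optimal. To our knowledge, this was open for a general bias even when all Fourier modes are non-negative. The difficulty is that the magnetization and the overlap enter with opposite signs, so a modulation that costs ferromagnetic energy can gain spin-glass free energy.

We prove that the flat profile is optimal for every non-negative bias, temperature and uniform field. This extends the main theorem of [1] from one line to the whole phase diagram with non-negative bias, including the phases with broken replica symmetry. The main new ingredient is Lemma 8, an inequality for two solutions of the Parisi diffusion, which compares the cost and the gain for each pair of blocks. The proof uses the fact that both terms carry the same potential, and Theorem 10 shows that this assumption cannot simply be dropped.

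Section II defines the model and recalls the Parisi formula. Section III reduces the problem to block models. Section IV treats non-negative bias, and Sec. V gives the two results on failure. Section VI concludes.

## II. Model

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$. Let $K_{ij}=K(i-j)\ge0$ be symmetric, with $\sum_jK_{ij}=1$. For $\sigma\in\{\pm1\}^\Lambda$ and $\beta>0$, set

$$
-\beta\mathcal H(\sigma)=X(\sigma)+\frac\lambda2\sum_{i,j}K_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i,
\qquad
X(\sigma)=\beta\sum_{i,j}\sqrt{\frac{K_{ij}}2}\,g_{ij}\sigma_i\sigma_j, \tag{1}
$$

where the $g_{ij}$ are independent standard Gaussians. The Nishimori line of [1] is $\lambda=\beta^2$, $h=0$, and its symmetric case is $\lambda=h=0$. By spin reversal we may assume $h\ge0$.

The pressure is $p_L=N^{-1}\mathbb E\log Z$, and the free energy is $f_L=-p_L/\beta$. The SK model is the case $K_{ij}=1/N$ with the same $\beta,\lambda,h$. Its pressure is $p_N^{\rm SK}$ and its limiting free energy is $f^{\rm SK}$.

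Write $[x]$ for the lattice point nearest to $x$. We consider two limits.

- **Non-additive limit.** The function $x\mapsto NK([Lx])$ converges in $L^1$ of the unit torus to a function $U$.
- **Van der Waals limit.** Here $\gamma\to0$ and $\gamma L\to\infty$. The function $x\mapsto\gamma^{-d}K([x/\gamma])$, restricted to the period cell centered at the origin, converges in $L^1(\mathbb R^d)$ to a function $U$.

In both cases $U$ is an even probability density. In the first case its Fourier modes are $U_n=\int U(x)\cos(2\pi n\cdot x)\,dx$.

By dominated convergence, these assumptions cover the normalized Kac potentials $K(r)\propto\phi(\gamma r)$, $r\ne0$, with $\gamma L=1$ in the first case. Here $\phi\ge0$ is even, almost everywhere continuous, of positive integral, and bounded by an integrable radially non-increasing function. In the first case only the centered unit cube matters, so the power laws $|r|^{-\alpha}$ with $0\le\alpha<d$ are included.

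We next recall the Parisi formula. For a probability measure $\mu$ on $[0,1]$, put $\mu(t)=\mu([0,t])$ and let $\Phi=\Phi^\mu$ solve

$$
\Phi_t+\frac{\beta^2}2\big(\Phi_{xx}+\mu(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=\log2\cosh x .
$$

Define

$$
\mathcal P(\mu,b)=\Phi(0,b)-\frac{\beta^2}2\int_0^1t\,\mu(t)\,dt,
\qquad
\Gamma_b(t)=\mathbb E\,\Phi_x(t,Y_t)^2,
$$

where

$$
dY_t=\beta^2\mu(t)\Phi_x(t,Y_t)\,dt+\beta\,dW_t,\qquad Y_0=b. \tag{2}
$$

We use the following known facts.

**(P1)** [11, 12] The function $\Phi$ is even and convex in $x$, with $|\Phi_x|\le1$ and $\Phi\ge|x|$. Its $x$-derivatives of positive order are bounded and continuous, and Itô's formula applies to them. These derivatives and $\Phi$ depend continuously on $\mu$, uniformly in $(t,x)$.

**(P2)** [10, 11] The SK pressure with $\lambda=0$ and field $b$ converges to $P(b)=\min_\mu\mathcal P(\mu,b)$. The minimizer $\mu_b$ is unique.

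**(P3)** [11, 12] For $\mu=\mu_b$, we have $\Gamma_b(t)=t$ on the support of $\mu$.

The function $P$ is even and convex, and $\mathcal P(\mu_b,\cdot)$ touches it from above at $b$. Hence $P$ is differentiable. Uniqueness gives $\mu_b\to\mu_0$ as $b\to0$, so

$$
P'(b)=\Phi^{\mu_b}_x(0,b),\qquad P'(b)=\chi_0b+o(b),\qquad \chi_0:=\Phi^{\mu_0}_{xx}(0,0). \tag{3}
$$

For $\lambda>0$, let $b_*\ge0$ maximize $P(b)-(b-h)^2/(2\lambda)$ over $\mathbb R$. For $\lambda=0$, let $b_*=h$. With $m_*=P'(b_*)$, we have

$$
b_*=h+\lambda m_*,\qquad
P_*:=P(b_*)-\frac\lambda2m_*^2=\max_{m}\Big[P(h+\lambda m)-\frac\lambda2m^2\Big]. \tag{4}
$$

The right-hand side is the known SK pressure with ferromagnetic bias [13].

## III. Coarse graining for long-range interacting models

Gaussian integration by parts shows that any two non-negative matrices $K,K'$ satisfy

$$
|p(K)-p(K')|\le\Big(\frac{\beta^2}4+\frac{|\lambda|}2\Big)\|K-K'\|,
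\qquad \|K\|=\frac1N\sum_{i,j}|K_{ij}|. \tag{5}
$$

The same holds when both partition functions are restricted to a fixed set of configurations.

Throughout, $A$ is a symmetric $S\times S$ matrix with non-negative entries and unit row sums. The *block model* has $S$ blocks of $M$ sites, with $K^A_{ij}=A_{ss'}/M$ for $i$ in block $s$ and $j$ in block $s'$. Its pressure is $p_M(A)$. For $x,y\in\mathbb R^S$, write

$$
(x,y)=\frac1S\sum_sx_sy_s,\qquad \bar x=(x,1),\qquad |x|=(|x_s|)_s .
$$

Then $(x,Ax)\le(x,x)$, with equality for constant $x$.

In the non-additive limit, divide the unit torus into $S=\ell^d$ equal cubes $C_s$ and take

$$
A_{ss'}=S\int_{C_s}\int_{C_{s'}}U(x-y)\,dx\,dy .
$$

Deleting $o(N)$ sites makes the blocks equal and changes the pressure by $o(1)$. Approximating $U$ in $L^1$ by continuous functions gives

$$
\lim_{\ell\to\infty}\limsup_{L\to\infty}\|K-K^A\|=0. \tag{6}
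$$

If $x$ is viewed as a step function with Fourier coefficients $\hat x_n$, then

$$
(x,Ax)=\sum_nU_n|\hat x_n|^2. \tag{7}
$$

In the van der Waals limit, first cut $\Lambda$ into boxes of side about $r/\gamma$, discarding $o(N)$ sites. Divide $[0,r]^d$ into equal cubes $C_s$, put $A_{ss'}=|C_s|^{-1}\int_{C_s}\int_{C_{s'}}U(x-y)$, and increase the diagonal so that each row sums to one. The limiting distance from $K$ to the direct sum of copies of $K^A$, one per box, is arbitrarily small when $r$ is large and the cubes are small.

Thus, if $p_M(A)$ has the same limit for every $A$, the Kac pressure has that limit in both regimes.

Let $\Sigma_m$ be the set of configurations with block magnetizations $m=(m_s)$. For attainable $m$, define

$$
G_M(A,m)=\frac1N\mathbb E\log\sum_{\sigma\in\Sigma_m}e^{X(\sigma)} .
$$

For one block we write $G_M^{\rm SK}$. If $R=(R_s)$ is the vector of block overlaps of $\sigma$ and $\tau$, then

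$$
\mathbb EX(\sigma)X(\tau)=N\frac{\beta^2}2(R,AR). \tag{8}
$$

Reversing the spins of a block preserves this covariance, so $G_M(A,m)=G_M(A,|m|)$. There are $(M+1)^S$ values of $m$, and Gaussian concentration gives

$$
p_M(A)=\max_m\Big[G_M(A,m)+\frac\lambda2(m,Am)+h\bar m\Big]+o(1). \tag{9}
$$

We also have

$$
|G_M(A,m)-G_M(A,m')|\le C_\beta\sqrt\eta,\qquad \eta=\max_s|m_s-m_s'|. \tag{10}
$$

To see this, choose a map $T:\Sigma_m\to\Sigma_{m'}$ that flips at most $\eta M/2$ spins per block. Its fibers have at most $e^{CN\sqrt\eta}$ elements. By (8), $X(\sigma)-X(T\sigma)$ has variance at most $2\beta^2\eta N$, so its expected maximum is at most $C\beta N\sqrt\eta$.

## IV. Complete results for non-negative bias

### A. Results

The first bound follows from the interpolation of [4].

**Lemma 1.** For every $A$ and every real $\lambda$,

$$
G_M(A,m)\ge\frac1S\sum_sG_M^{\rm SK}(m_s),\qquad p_M(A)\ge p_M^{\rm SK}-o(1).
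$$

If $\lambda\ge0$, then $\liminf_M p_M(A)\ge P_*$.

The opposite bound includes a penalty for profiles that differ from the mean-field one.

**Lemma 2.** Let $\lambda,h\ge0$. There is a continuous function $\rho:[0,1]\to[0,\infty)$, depending only on $\beta,\lambda,h$ and vanishing only at $m_*$, with the following property. For every $A$, uniformly in $m$ as $M\to\infty$,

$$
G_M(A,m)+\frac\lambda2(|m|,A|m|)+h\,\overline{|m|}\le P_*-\frac1{2S}\sum_s\rho(|m_s|)+o(1). \tag{11}
$$

We have $(m,Am)\le(|m|,A|m|)$ and $\bar m\le\overline{|m|}$. Hence (9) and the two lemmas give $p_M(A)\to P_*$ for every $A$, including the SK case $S=1$. Section III now yields the main theorem.

**Theorem 3.** Consider the model (1) with any $d\ge1$, $\beta>0$, $\lambda\ge0$ and $h\in\mathbb R$. In both the non-additive and the van der Waals limits, the free energy converges, and

$$
\lim f_L=f^{\rm SK}=-\frac1\beta\max_m\Big[P(h+\lambda m)-\frac\lambda2m^2\Big].
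$$

The case $\lambda=\beta^2$, $h=0$ is the main theorem of [1]. The penalty in (11) also determines the magnetization. Put $m_\Lambda=N^{-1}\sum_i\sigma_i$.

**Theorem 4.** Consider the non-additive limit with $\lambda,h\ge0$. For every continuous function $\varphi$ on the unit torus and every $\eta>0$, there is $c>0$ such that, for large $L$, the event

$$
\Big|\frac1N\sum_i\varphi(i/L)\sigma_i-m_\Lambda\int\varphi\Big|+\big||m_\Lambda|-m_*\big|>\eta \tag{12}
$$

has expected Gibbs probability at most $e^{-cN}$.

### B. Proof of Lemma 1

Interpolate linearly between the covariances (8) for the identity matrix and for $A$, keeping the constraint $\Sigma_m$. The derivative of $G_M$ is

$$
\frac{\beta^2}4\,\mathbb E\big\langle(R,R)-(R,AR)\big\rangle\ge0 .
$$

This proves the first inequality. Restricting (9) to constant profiles gives the second. If $\lambda\ge0$, inserting $m_\Lambda^2\ge2m_*m_\Lambda-m_*^2$ in the SK Hamiltonian gives $\liminf p_M^{\rm SK}\ge P_*$. ∎

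### C. A bound at fixed magnetization

The idea that fixing the magnetization restores concavity is due to Boursier and Mourrat [7]. Joint concavity under a transitive symmetry is due to Boursier, Chen, Ho, Issa and Mourrat [8]. Lemmas 5 and 6 are versions of their results, and we prove them in the form we need.

**Lemma 5.** Let a group act on a finite set $\Omega$ so that any two points are exchanged by some group element. Let $\xi\in\mathbb R^\Omega$ have an invariant log-concave law. Let $C_0,C_1$ be invariant covariance matrices, and let $V_t$ be an independent centered Gaussian vector with covariance $(1-t)C_0+tC_1$. Then

$$
\psi(t)=\mathbb E\log\sum_{\omega\in\Omega} e^{\xi(\omega)+V_t(\omega)}
$$

is concave on $[0,1]$.

*Proof.* Put $Q=C_1-C_0$, and write $Q_{12}=Q(\omega^1,\omega^2)$ for Gibbs replicas. The diagonal of $Q$ is constant. Gaussian integration by parts gives

$$
\psi'=\tfrac12\mathbb E\langle Q_{11}-Q_{12}\rangle,\qquad
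\psi''=-\tfrac12\mathbb E\langle Q_{12}^2-4Q_{12}Q_{13}+3Q_{12}Q_{34}\rangle. \tag{13}
$$

The vector $H=\xi+V_t$ has an invariant log-concave law. Let $F(H)=\log\sum_\omega e^{H(\omega)}$, and let $\pi_\omega$ be the Gibbs weights. Fix $\omega,\omega'$ and put $a=Q(\omega,\cdot)-Q(\omega',\cdot)$.

By Prékopa's theorem [14], integrating a jointly log-concave function against a log-concave measure gives a log-concave function. Therefore

$$
u\longmapsto\log\mathbb E\exp\big(H(\omega)+H(\omega')-2F(H+ua)\big)
$$

is concave. Its first derivative at zero is a multiple of $\mathbb E[\pi_\omega\pi_{\omega'}\langle a\rangle]$. This vanishes, because the symmetry exchanging $\omega$ and $\omega'$ changes the sign of $\langle a\rangle$. The second derivative then gives

$$
\mathbb E\Big[\pi_\omega\pi_{\omega'}\Big(4\langle a\rangle^2-2\big(\langle a^2\rangle-\langle a\rangle^2\big)\Big)\Big]\le0 .
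$$

Summing over $\omega,\omega'$ yields

$$
3\,\mathbb E\langle Q_{12}Q_{13}-Q_{12}Q_{34}\rangle\le\mathbb E\langle Q_{12}^2-Q_{12}Q_{13}\rangle,
$$

which is $\psi''\le0$. ∎

For any $\mu$, the map $b\mapsto\Phi_x(0,b)$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$. This follows from (P1) and the strict convexity in Lemma 7(a) below.

**Lemma 6.** Fix $\mu$, and let attainable profiles $m^{(M)}$ converge to $m\in(-1,1)^S$. Define $b_s$ by $\Phi_x(0,b_s)=m_s$, and put $\delta_s(t)=\Gamma_{b_s}(t)-t$. Then

$$
\limsup_MG_M(A,m^{(M)})\le\frac1S\sum_s\big[\mathcal P(\mu,b_s)-b_sm_s\big]-\frac{\beta^2}4\int(\delta(t),A\delta(t))\,\mu(dt). \tag{14}
$$

*Proof.* By (P1) and (2), the right-hand side is continuous in $\mu$ at fixed $m$. We may therefore assume that $\mu$ has finitely many atoms $q_0<\dots<q_k$.

Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $\mu(q_0),\dots,\mu(q_{k-1})$. Let $z_i(\alpha)$ be centered Gaussian fields, independent over $i$, with covariance $\beta^2q$. Here $q=q_{\alpha\wedge\alpha'}$, and $\alpha\wedge\alpha'$ is the depth of the last common ancestor. Set

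$$
\psi(t)=\frac1N\mathbb E\log\sum_\alpha v_\alpha\sum_{\sigma\in\Sigma_{m^{(M)}}}\exp\Big(\sqrt t\,X(\sigma)+\sqrt{1-t}\sum_iz_i(\alpha)\sigma_i\Big).
$$

Thus $\psi(1)=G_M(A,m^{(M)})$.

We also use the unconstrained *product system* with weights $v_\alpha\exp\sum_iy_i(\alpha)\sigma_i$, where $y_i=b_s+z_i$ in block $s$. The standard cascade formulas [15] give three facts.

- In all these systems, $q$ has law $\mu$ under $\mathbb E\langle\cdot\rangle$.
- The product system has pressure $S^{-1}\sum_s\Phi(0,b_s)-\beta^2(1-q_k)/2$.
- In the product system, under $\mathbb E\langle\cdot\rangle$ and given $q$, the pairs $(y_i(\alpha),y_i(\alpha'))$ are independent over $i$. Each is distributed as the values at time $q_k$ of two solutions of (2) from $b_s$ that coincide until time $q$ and then evolve independently.

*Step 1: the tangent inequality.* Up to normalization, $\log v_\alpha$ is a sum of Poisson points along the path to $\alpha$. At each vertex these points have intensity $\zeta e^{-\zeta x}dx$, where $\zeta$ is the parameter of that level. Keep the $n$ largest points at each vertex and label them in uniformly random order. Their joint density is proportional to

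$$
\exp\Big(-\zeta\sum_{j\le n}x_j-\max_{j\le n}e^{-\zeta x_j}\Big),
$$

which is symmetric and log-concave.

Apply Lemma 5 to $\Sigma_{m^{(M)}}\times\{1,\dots,n\}^k$, with the group of permutations within blocks and automorphisms of the tree. Two configurations can be exchanged, since each block has equally many sites of types $(+,-)$ and $(-,+)$. Two leaves can also be exchanged. Letting $n\to\infty$, by monotone and dominated convergence, we obtain

$$
\psi(1)\le\psi(0)+\psi'(0).
$$

Inserting the fields $b_s$ and dropping the constraint gives

$$
\psi(0)\le\frac1S\sum_s\big[\Phi(0,b_s)-b_sm_s\big]-\frac{\beta^2}2(1-q_k)+o(1).
$$

Equations (8) and (13), with the unit row sums of $A$, give

$$
\psi'(0)=\frac{\beta^2}4-\frac{\beta^2}2q_k+\frac{\beta^2}4\int t^2\mu(dt)-\frac{\beta^2}4\mathbb E\big\langle(R-q,A(R-q))\big\rangle_{t=0}.
$$

Since $2\int_0^1 t\mu(t)dt=1-\int t^2\mu(dt)$, it remains to show that $R_s-\Gamma_{b_s}(q)\to0$ in probability at $t=0$.

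*Step 2: the overlaps.* We have $\Phi_x(q_k,\cdot)=\tanh$. So in the product system, given $q$, the variables $\sigma_i^1\sigma_i^2$ are independent with means $\Gamma_{b_s}(q)$. By Hoeffding's and Markov's inequalities, any fixed deviation of $R_s$ from $\Gamma_{b_s}(q)$ has Gibbs probability at most $e^{-cN}$, with probability tending to one.

The system at $t=0$ is the product system conditioned on $\Sigma_{m^{(M)}}$. It therefore suffices to show that this set has Gibbs probability $e^{-o(N)}$, in probability.

Under $\mathbb E\langle\cdot\rangle$, the $y_i(\alpha)$ in block $s$ are i.i.d. with $\mathbb E\tanh y_i=m_s$. Fix $\eta>0$. By the law of large numbers, with probability tending to one there are shifts $|e_s|\le\eta$ such that

$$
\frac1M\sum_{i\text{ in block }s}\tanh(y_i(\alpha)+e_s)=m_s^{(M)} .
$$

Given $\alpha$ and the disorder, the spins are independent, and these shifts change probabilities by a factor of at most $e^{2\eta N}$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [16]. Hence $\Sigma_{m^{(M)}}$ has conditional probability at least $(M+1)^{-S}$ after the shifts.

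Averaging over $\alpha$, its Gibbs probability is at least $\frac12(M+1)^{-S}e^{-2\eta N}$ with probability tending to one. Since $\eta$ is arbitrary, the proof is complete. ∎

### D. An inequality for pairs of blocks

We first collect some properties of the Parisi equation. Monotonicity arguments of this kind go back at least to Panchenko [17]. Write

$$
m(b)=\Phi_x(0,b),\qquad \chi(b)=\Phi_{xx}(0,b).
$$

**Lemma 7.** For every $\mu$, the following hold.

(a) $\Phi_{xx}>0$ everywhere, and $\Phi_{xxx}(t,x)<0$ for $x>0$.

(b) $\chi(b)=1-\int\Gamma_b\,d\mu$.

(c) If $0\le b\le b'$, then $0\le\Gamma_{b'}(t)-\Gamma_b(t)\le m(b')^2-m(b)^2$ for all $t$.

(d) If $t_0=\min\operatorname{supp}\mu>0$, then $-\beta^2t_0\,\chi'(b)\le b\,\chi(b)$ for $b\ge0$.

*Proof.* Along (2), Itô's formula gives $d\Phi_x=\beta\Phi_{xx}dW$. It also shows that

$$
\Phi_{xx}+\beta^2\int_0^t\mu\,\Phi_{xx}^2\,du
\qquad\text{and}\qquad
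\Phi_{xxx}\exp\Big(3\beta^2\int_0^t\mu\,\Phi_{xx}\,du\Big)
$$

are bounded martingales. The same is true from any starting time.

The first martingale gives $\Phi_{xx}>0$. Stop the second when $Y$ reaches zero, where $\Phi_{xxx}$ vanishes. From $x>0$, the process avoids zero with positive probability, and $\Phi_{xxx}(1,\cdot)<0$ on $(0,\infty)$. This proves (a).

We have $\Gamma_b'(t)=\beta^2\mathbb E\Phi_{xx}(t,Y_t)^2$. The first martingale therefore gives

$$
\chi(b)=1-\Gamma_b(1)+\int_0^1\mu(t)\Gamma_b'(t)\,dt .
$$

Integration by parts proves (b).

For (c), run solutions $Y,Y'$ from $b,b'$ until their absolute values meet. The drift is odd, so they can be continued with equal absolute values. Thus $|Y_t|\le|Y_t'|$ for all $t$. The function $\Phi_x^2$ increases with $|x|$, which gives the lower bound. By (a), $\Phi_{xx}^2$ decreases with $|x|$. Hence

$$
\Gamma_b(t)-m(b)^2=\beta^2\int_0^t\mathbb E\Phi_{xx}(u,Y_u)^2du
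$$

is non-increasing in $b\ge0$, which gives the upper bound.

For (d), put $v=\beta^2t_0$. Before time $t_0$ the Parisi equation is the heat equation, so

$$
e^{b^2/2v}\chi(b)=\int\Phi_{xx}(t_0,x)\cosh(bx/v)\,\frac{e^{-x^2/2v}}{\sqrt{2\pi v}}\,dx .
$$

This is non-decreasing in $b\ge0$. ∎

Now let $\lambda,h\ge0$ and take $\mu=\mu_{b_*}$, so that $m(b_*)=m_*$. Let $b(\cdot)$ be the inverse of $m(\cdot)$. Put $\kappa=b_*/m_*$ if $b_*>0$, and $\kappa=1/\chi_0$ if $b_*=0$. Then

$$
\kappa\ge\lambda. \tag{15}
$$

For $b_*>0$ this follows from (4). For $b_*=0$ and $\lambda>0$ we have $h=0$, and it follows from (3) and the maximality of $b_*$.

For $x\in[0,1)$, define

$$
D(x)=\int_{m_*}^x(b(y)-b_*)\,dy,\qquad
\rho(x)=\int_{m_*}^x(b(y)-\kappa y)\,dy,\qquad
\delta_x=\Gamma_{b(x)}-\Gamma_{b_*}.
$$

Differentiation in $x$ shows that

$$
D(x)=\frac\kappa2(x-m_*)^2+\rho(x),\qquad
\mathcal P(\mu,b(x))-x\,b(x)=P(b_*)-b_*x-D(x). \tag{16}
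$$

By Lemma 7(a), $b(y)/y$ is strictly increasing, and its value or limit at $m_*$ is $\kappa$. Therefore $\rho(x)>0$ for $x\ne m_*$. Since $\Phi(0,b)\ge|b|$, the second identity in (16) shows that $D$ is bounded. So $\rho$, which increases on $[m_*,1)$, extends continuously to $[0,1]$ with $\rho(1)>0$.

**Lemma 8.** For all $x,y\in[0,1)$,

$$
\Delta(x,y):=D(x)+D(y)-\lambda(x-m_*)(y-m_*)+\frac{\beta^2}2\int\delta_x\delta_y\,d\mu
\;\ge\;\frac{\rho(x)+\rho(y)}2 .
$$

*Proof.* Suppose first that $(x-m_*)(y-m_*)\ge0$. Then $\delta_x\delta_y\ge0$ by Lemma 7(c), and the claim follows from (15) and (16).

Otherwise we may assume $x<m_*<y$, so that $m_*>0$. The term containing $\lambda$ is now non-negative, and we drop it. Write

$$
x=(1-a)m_*,\qquad y=(1+a')m_*,\qquad \theta=\frac{m_*^2-x^2}{2m_*^2}=a-\frac{a^2}2\le\frac12 .
$$

By (P3) and Jensen's inequality, $t_0=\Gamma_{b_*}(t_0)\ge m_*^2$. Parts (b) and (d) of Lemma 7 then give

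$$
\beta^2m_*^2\int\delta_y\,d\mu
=\beta^2m_*^2\big[\chi(b_*)-\chi(b(y))\big]
\le\int_{b_*}^{b(y)}u\,\chi(u)\,du
=D(y)+b_*m_*a'.
$$

Part (c) gives $\delta_y\ge0$ and $0\le-\delta_x\le2\theta m_*^2$. Hence

$$
-\frac{\beta^2}2\int\delta_x\delta_y\,d\mu\le\theta\big[D(y)+b_*m_*a'\big].
$$

Using (16) and $\kappa m_*^2=b_*m_*$, we obtain

$$
\Delta(x,y)\ge\rho(x)+(1-\theta)\rho(y)+\frac{b_*m_*}2\Big[a^2-2\theta a'+(1-\theta)a'^2\Big].
$$

The bracket is non-negative for every $a'$, because

$$
\theta^2-(1-\theta)a^2=-\frac{a^4}4\le0 .
$$

Since $1-\theta\ge1/2$, the claim follows. ∎

### E. Proof of Lemma 2

By the symmetry of $G_M$, the bound (10) and compactness, it suffices to consider profiles converging to some $m\in(0,1)^S$.

Apply Lemma 6 with $\mu=\mu_{b_*}$. By (P3), the function $\delta_s$ in (14) equals $\delta_{m_s}$ on the support of $\mu$. Using (16) and $b_*=h+\lambda m_*$, the upper limit of the left-hand side of (11) is at most

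$$
P_*-\frac1S\sum_sD(m_s)+\frac\lambda2\big(m-m_*,A(m-m_*)\big)-\frac{\beta^2}4\int(\delta,A\delta)\,d\mu .
$$

Because $A$ is symmetric with unit row sums, this equals

$$
P_*-\frac1{2S}\sum_{s,s'}A_{ss'}\,\Delta(m_s,m_{s'}).
$$

The entries of $A$ are non-negative, so Lemma 8 gives (11). ∎

### F. Proof of Theorem 4

Let $A$ be the matrix of Sec. III with $S=\ell^d$, and define

$$
\mathcal E(m)=\frac1{2S}\sum_s\rho(|m_s|)+\frac\lambda2\big[(|m|,A|m|)-(m,Am)\big]+h\big(\overline{|m|}-\bar m\big).
$$

All three terms are non-negative. By Lemma 2, the block pressure restricted to $\{\mathcal E>c\}$ is at most $P_*-c+o(1)$.

We claim that, as $\mathcal E(m)\to0$, the profile $m$ approaches one of the constants $\pm m_*$ in mean square, uniformly in $\ell$. The first term forces $|m|\to m_*$ in mean square. There are then three cases.

- If $h>0$, the last term fixes the sign.
- If $\lambda=h=0$, then $m_*=0$, and the claim is immediate.
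- If $\lambda>0$, the middle term gives $(m,m)-(m,Am)\to0$. By (7), this difference is at least $(1-\sup_{n\ne0}U_n)\,(m-\bar m,m-\bar m)$. The supremum is less than one, because $U_n<1$ for $n\neq0$ and $U_n\to0$.

Consequently there is $c>0$, independent of $\ell$, such that (12) implies $\mathcal E>c$ when $\ell$ and then $L$ are large. By (5) and (6), we can fix $\ell$ so that the Kac pressure restricted to (12) is at most $P_*-c/2$ for large $L$. The unrestricted pressure tends to $P_*$. Gaussian concentration of the two log-partition functions gives the exponential bound. ∎

## V. Limits of the exactness of mean-field theory

### A. Results

A negative bias favors modulation along the negative Fourier modes. In zero field we can locate the threshold exactly. By Lemma 7(b) and (P3), $\chi_0=1-\int t\,\mu_0(dt)$.

**Theorem 9.** Consider the non-additive limit with $h=0$ and $\lambda<0$. If $\lambda\chi_0U_n\le1$ for every $n$, then $f_L\to f^{\rm SK}$. Otherwise $\limsup f_L<f^{\rm SK}$.

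Next, let the Gaussian term in (1) use a block matrix $A$, and let the bias use a different block matrix $A'$ of the same kind. For $\lambda\ge0$ and every positive integer $n$, the limit of $N^{-1}\log\mathbb EZ^n$ still equals its SK value. Indeed, the replicated energy is a constant plus a non-negative combination of forms $(x,Ax)$ and $(x,A'x)$. Each is at most $(x,x)$, with equality for constant profiles. So the replica argument of [2] applies, but its prediction can be false.

**Theorem 10.** Let $h=0$ and $3/4<\beta^2<1$. Take two blocks, with

$$
A=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ for the variance},\qquad
A'=\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{ for the mean}.
$$

For every $\lambda>1$ sufficiently close to $1$, the free energy $f_M$ of this model satisfies $\limsup_Mf_M<f^{\rm SK}$.

### B. Proof of Theorem 9

The convex functions $b\mapsto\max_m[G_M^{\rm SK}(m)+bm]$ converge to the differentiable function $P$. Hence their maximizers $m$ converge to $P'(b)$. By (10), along any sequence of magnetizations tending to $m=P'(b)$, the quantity $G_M^{\rm SK}$ converges to $g(m)=P(b)-bm$. By (3),

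$$
g(m)=P(0)-\frac{m^2}{2\chi_0}+o(m^2)\qquad(m\to0).
$$

In particular, the SK pressure with $\lambda<0$ tends to $P(0)$. Lemma 1 gives $\liminf p_L\ge P(0)$.

For the upper bound, apply Lemma 6 with $\mu=\mu_0$ to non-negative profiles. The last integral in (14) is non-negative, by (P3) and Lemma 7(c). Using (16) with $b_*=m_*=0$, together with (10) and the symmetry of $G_M$, we get

$$
G_M(A,m)\le P(0)-\frac{(m,m)}{2\chi_0}+o(1)
$$

uniformly in $m$. If $\lambda\chi_0U_n\le1$ for all $n$, then (7) gives $\lambda(m,Am)\le(m,m)/\chi_0$. Hence $\limsup p_L\le P(0)$.

If instead $\lambda\chi_0U_n>1$ for some $n$, then $n\ne0$. Apply Lemma 1 to the block averages of $\varepsilon\cos(2\pi n\cdot x)$ and let $\ell\to\infty$. This gives

$$
\liminf p_L\ge P(0)+\frac{\varepsilon^2}4\Big(\lambda U_n-\frac1{\chi_0}\Big)+o(\varepsilon^2),
$$

which exceeds $P(0)$ for small $\varepsilon>0$. ∎

### C. Proof of Theorem 10

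For $\beta<1$ we have $P(0)=\log2+\beta^2/4$ [18]. Thus $\mu_0=\delta_0$ and $\chi_0=1$.

For $B\in\{A,I\}$, let $p^B(y_1,y_2)$ be the pressure of the unbiased block model with constant field $y_s$ in block $s$. Let $\tilde p^B(y_1,y_2)$ be the pressure with independent centered Gaussian fields of variance $y_s^2$ instead. Below, $|y_s|\le2y$, and errors are understood with $M\to\infty$ first and $y\to0$ second.

*Step 1: comparison of the two kinds of field.* We claim that

$$
p^B(y_1,y_2)-\tilde p^B(y_1,y_2)=\frac{y_1^4+y_2^4}{12}+o(y^4). \tag{17}
$$

By gauge invariance, the constant fields can be given independent random signs. Interpolate by giving each site such a field with probability $r$, and a Gaussian field otherwise.

As a function of the field $x$ at site $i$, $\log Z$ is a constant plus $\log(\cosh x+t_i\sinh x)$, where $t_i$ is the magnetization without that field. Taylor expansion shows that site $i$ contributes

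$$
\frac{y_s^4}6\,\mathbb E\big(1-4t_i^2+3t_i^4\big)+O(y^6)
$$

to the $r$-derivative of $\mathbb E\log Z$. The block average of $\mathbb Et_i^2$ is $\mathbb E\langle R_s\rangle+O(y)$. It remains to show that the overlaps are small, uniformly in $r$.

At most $4^Ne^{-N(R,R)/2}$ pairs of configurations have overlap vector $R$. So (8) gives

$$
\mathbb E\sum_{(R,R)>\eta}e^{X(\sigma)+X(\tau)}\le\exp N\Big[2P(0)-\frac{(1-\beta^2)\eta}2+o(1)\Big].
$$

By Lemma 1 and Gaussian concentration, the zero-field Gibbs probability of $(R,R)>\eta$ is exponentially small with high probability. The fields change this probability by a factor $e^{O(y)N}$ with high probability. Hence $\mathbb E\langle R_s\rangle\to0$, which proves (17).

*Step 2: Gaussian fields.* Interpolate linearly between the covariances of the models with pressures $\tilde p^I(y,y)$ and $\tilde p^A(\sqrt2y,0)$. The derivative of the pressure is

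$$
\mathbb E\Big\langle\frac{\beta^2}8(R_1-R_2)^2-\frac{y^2}4(R_1-R_2)\Big\rangle\ge-\frac{y^4}{8\beta^2}.
$$

Since $p^I(y,y)\to P(y)$, two applications of (17) give

$$
\liminf_M p^A(\sqrt2y,0)\ge P(y)+\Big(\frac16-\frac1{8\beta^2}\Big)y^4+o(y^4).
$$

For $\beta^2>3/4$, the right-hand side exceeds $P(y)$ for all small $y>0$.

*Step 3: the bias.* Take $y=b_*$. If $\lambda>1$, then $b_*>0$ by (15). The trial measure $\delta_0$ gives

$$
P(0)\le P_*\le P(0)+\log\cosh b_*-\frac{b_*^2}{2\lambda},
$$

so $b_*\to0$ as $\lambda\downarrow1$.

Finally, use $\lambda m_s^2/2\ge y_sm_s-y_s^2/(2\lambda)$ with $(y_1,y_2)=(\sqrt2b_*,0)$. For $\lambda$ close to $1$, the lower limit of the pressure of the biased model is at least

$$
\liminf_Mp^A(\sqrt2b_*,0)-\frac{b_*^2}{2\lambda}>P(b_*)-\frac{b_*^2}{2\lambda}=P_* .\qquad∎
$$

## VI. Conclusions

The equality of free energies found in [1] does not depend on the Nishimori condition or on replica symmetry. For Ising spins with Gaussian couplings whose means and variances follow the same Kac potential, it holds at every non-negative bias, temperature and uniform field, in every dimension. In the non-additive limit the magnetization is that of the SK model as well.

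Lemma 8 explains why. If two blocks deviate from $m_*$ in the same direction, only the ferromagnetic term can favor the deviation. If they deviate in opposite directions, only the overlap term can. In each case the single-site cost is at least the gain. When the mean and the variance connect different pairs of blocks, both gains are available at once, and Theorem 10 shows that together they can exceed the cost.

The proof relies on the sign of $\Phi_{xxx}$, a property of the Ising spin that need not hold for other single-spin measures. It does not cover vector spins, and it gives no rate of convergence. The threshold for negative bias in a non-zero field is also not determined here.
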